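# QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## SHORT PIVOT SEQUENCES FOR DANTZIG'S ALGORITHM

Dantzig (1961) extended the simplex method to convex quadratic programs in such a way that every iterate is feasible and the objective never rises. His main theorem says that the process is finite. Its proof counts bases, and so yields only an exponential bound. The algorithm contains one real choice, namely the variable that enters at the beginning of a cycle. This report asks how few pivots suffice when that choice is made well.

Han, Zhang and Pang (2023) bounded the number of pivots for nonnegatively constrained quadratic programs in terms of the numerical data. Gärtner (1995) gave a randomized subexponential algorithm for a class of problems that includes convex quadratic ones, but it is not a selection rule for the present method. For Wolfe's nearest point method, an active-set method for a problem with one equation, De Loera, Haddock and Rademacher (2018) and Disser and Mosis (2026) proved exponential lower bounds for particular rules, including the analogue of Dantzig's. Bach, Disser, Huiberts and Mosis (2025) showed that the active-set method can be exponential under *every* rule when the quadratic to be minimized is concave. The convex case was left open.

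For linear objectives, Kalai and Kleitman (1992) and Kalai (1992) proved that paths of quasi-polynomial length exist, with an exponent proportional to the logarithm of the dimension. The refinements of Todd (2014) and of Liu, Ge and Ye (2026) keep an exponent of that order when the number of facets is polynomial in the dimension.

We work under Dantzig's nondegeneracy assumption and suppose that the minimum is finite. Let there be $m\ge1$ equations and $n$ variables. Let $k\ge 1$ be the number of variables that are positive at the optimum and zero at the starting vertex, and put $d=\min(m,k)$. Every selection rule needs at least $k$ pivots. We prove that, from any starting vertex, the entering variables can be chosen so that the algorithm ends within

$$2k\,(2m)^{\alpha\sqrt{\log_2 2d}}$$

pivots, where $\alpha$ is an absolute constant. This is optimal up to a factor depending only on $m$. It is linear in $n$ for each fixed $m$, and polynomial in $n$ whenever $m\le 2^{(\log_2 n)^{2/3}}$. For rational data these choices can be computed in time $2^m$ times a polynomial. A second rule takes polynomial time per pivot and needs at most $2k(8m)^{\frac12\log_2 8m}$ pivots. Both rules solve auxiliary quadratic programs. They bound the length of the pivot sequence, and are not offered as a faster way to compute the optimum.

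The proof has two parts. The first splits the problem into $k$ stages, in each of which only $m$ variables can leave the basis. The second crosses a stage by holding many variables at zero at a time, where the Kalai–Kleitman argument holds one. Several ingredients are borrowed:

- The ordering of the variables is the backward elimination of stepwise regression. Paths built backwards from a known optimum are also used, for linear programs, by Black and Steiner (2026).
- Theorem 3, and the division of a path into three parts in Theorem 4, follow Kalai and Kleitman. The abstraction is in the spirit of Eisenbrand, Hähnle, Razborov and Rothvoß (2010).
- The union bound in Theorem 6 is of the sample compression type of Littlestone and Warmuth (1986).

## PRELIMINARIES:

PROBLEM: *Minimize*

$$Q(x)=\tfrac12x^\top Cx+c^\top x\quad\text{subject to}\quad Ax=b,\ \ x\ge0, \tag{1}$$

*where $C$ is symmetric positive semi-definite, $A$ is $m\times n$ of rank $m\ge 1$, and the minimum is finite.*

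The algorithm pivots in the system

$$Ax=b,\qquad Cx-A^\top\pi-y=-c . \tag{2}$$

The multipliers $\pi_i$ are always basic. As in Dantzig's report, we assume that no basic $x_j$ or $y_j$ vanishes in any basic solution of this kind. He obtains this by perturbing the right hand side. When that is done, all statements below refer to the perturbed problem.

The *complementary basis* of an index set $S$ consists of $\pi$, the $x_j$ with $j\in S$, and the $y_j$ with $j\notin S$. Call $S$ *standard* if this basis is nonsingular and its solution has $x\ge0$. Write $x(S)$, $y(S)$ and $Q(S)$ for the corresponding values. A standard set has at least $m$ elements, and every feasible basis of $Ax=b$, $x\ge 0$ is standard. For any index set $U$ let

$$\varphi(U)=\min\{Q(x): Ax=b,\ x\ge0,\ x_j=0\text{ for }j\notin U\},$$

with the value $+\infty$ if there is no such $x$.

**The Cycle.** Let $S$ be standard and $y_s(S)<0$. Increase $x_s$ until either $y_s$ or a basic $x_r$ reaches zero and leaves the basis. Whenever some $x_r$ leaves, increase $y_r$ in the same way. The *cycle* ends when $y_s$ leaves. Dantzig chooses $s$ with the most negative $y_s$. The following facts are his; we include a proof that covers the linear term.

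THEOREM 1: *Let $S$ be standard.*

*(a) If $S\subseteq U$ and $y_j(S)\ge0$ for all $j\in U$, then $Q(S)=\varphi(U)$. In particular $Q(S)=\varphi(S)$.*

*(b) If $y_s(S)<0$, the cycle ends at a standard set $S'$ with $s\in S'\subseteq S\cup\{s\}$ and $Q(S')<Q(S)$. It takes $1+|S\setminus S'|$ pivots, during which $x$ stays feasible and $Q$ does not rise.*

PROOF: Part (a) follows from the identity, valid for feasible $x$,

$$Q(x)-Q(S)=\sum_{j\notin S}y_j(S)\,x_j+\tfrac12\,(x-x(S))^\top C\,(x-x(S)). \tag{3}$$

For (b), note that any two solutions $\Delta,\Delta'$ of the homogeneous form of (2) satisfy

$$(\Delta'x)^\top\Delta y=(\Delta'x)^\top C\,\Delta x . \tag{4}$$

Suppose $P\subseteq S$ has a nonsingular complementary basis, and the current solution, with $y_s<0$, lies on the line obtained from that basis by raising $x_s$. Initially $P=S$. Let $\Delta'$ be the direction of this line, with $\Delta'x_s=1$. Along it $dQ/dx_s=y_s$. Since $Q$ is bounded below, either $y_s$ rises to zero and the cycle ends, or first some $x_r$ with $r\in P$ falls to zero.

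In the second case $\Delta'x_r<0$. Let $\Delta$ be the direction obtained from the basis of $P$ by raising $y_r$ at unit rate with $x_s$ fixed. By (4), $\beta:=\Delta x_r=\Delta x^\top C\Delta x\ge0$.

If $\beta>0$, the basis of $P\setminus\{r\}$ is nonsingular. Raising $y_r$ with $x_r=0$ follows the direction $\Delta+(\beta/|\Delta'x_r|)\Delta'$, which raises $x_s$. We are then in the same situation with $P\setminus\{r\}$ in place of $P$.

If $\beta=0$, then $C\Delta x=0$ and $A\Delta x=0$, so $\Delta x=0$ by nonsingularity. Now (4) gives $\Delta y_s=-\Delta'x_r>0$. Raising $y_r$ therefore leaves $x$ fixed and brings $y_s$ to zero.

The first step has positive length by nondegeneracy, and every pivot but the last removes one index of $S$. ∎

Say that a cycle is *within* $U$ if $S\cup\{s\}\subseteq U$. By Theorem 1, a cycle within $U$ is available whenever $S\subseteq U$ and $Q(S)>\varphi(U)$.

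Repeated cycles end at a standard set $S^*$ with $y_j>0$ for all $j\notin S^*$. By (3) and nonsingularity, $x(S^*)$ is the only optimal solution. Nonsingularity also gives $|S^*|\le m+\operatorname{rank}C$.

Fix a feasible starting basis $S_0$, with $|S_0|=m$, and put

$$k=|S^*\setminus S_0|,\qquad d=\min(m,k).$$

If $k=0$ the start is optimal, so assume $k\ge1$.

**Admitting the Variables One at a Time.** Put $U_k=S_0\cup S^*$. For $i=k,k-1,\dots,1$, choose

$$e_i\in U_i\setminus S_0\ \text{ minimizing }\ \varphi(U_i\setminus\{e_i\}),\qquad U_{i-1}=U_i\setminus\{e_i\}. \tag{5}$$

Then $U_0=S_0$. *Stage* $i$ begins at a standard subset of $U_{i-1}$ of value $\varphi(U_{i-1})$, and performs cycles within $U_i$ until the value is $\varphi(U_i)$. Let $\mathcal V_i$ be the collection of standard sets $S\subseteq U_i$ with $Q(S)<\varphi(U_{i-1})$. Every cycle of stage $i$ ends in $\mathcal V_i$.

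THEOREM 2: *Every $S\in\mathcal V_i$ contains $U_i\setminus S_0$. Hence $S$ is determined by its zero set $Z(S)=U_i\setminus S$, which is a subset of $S_0$ with at most $d$ elements. A stage has at most $2^m$ cycles, however they are chosen.*

PROOF: If some $e\in U_i\setminus S_0$ were missing from $S$, then (5) would give $Q(S)\ge\varphi(U_i\setminus\{e\})\ge\varphi(U_{i-1})$, which is false. So $Z(S)\subseteq S_0$. Also $|Z(S)|\le (m+i)-m\le k$. Finally $|\mathcal V_i|\le2^m$, and no member is visited twice. ∎

Fix a stage and write $\mathcal V=\mathcal V_i$. Call its members *states*, and regard the cycles within $U_i$ as arcs between states. Every arc decreases $Q$. For $X\subseteq S_0$ let

$$\mathcal V(X)=\{v\in\mathcal V: X\subseteq Z(v)\}.$$

A path inside $\mathcal V(X)$ holds the variables of $X$ at zero. A state of $\mathcal V(X)$ is *lowest* if it minimizes $Q$ there. Theorems 1 and 2 give three properties.

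(D1) Every state of $\mathcal V(X)$ that is not lowest has an arc to another state of $\mathcal V(X)$. The lowest states have value $\varphi(U_i\setminus X)$.

(D2) Every state $v$ is lowest in $\mathcal V(Z(v))$.

(D3) Every state has $|Z(v)|\le d$.

**Crossing a Stage by Halving.** For disjoint $X,W\subseteq S_0$ we define a procedure DESCEND$(X,W)$, started at a state of $\mathcal V(X)$. It stops as soon as the current state $v$ is lowest in $\mathcal V(X)$ or has $Z(v)\not\subseteq X\cup W$. This test is made at the start and after each step below. By (D2), the procedure stops at once if $W$ is empty.

Let $W'$ consist of the $\lfloor |W|/2\rfloor$ elements $e\in W$ with the largest values of $q(e)=\varphi(U_i\setminus(X\cup\{e\}))$, and let $W''=W\setminus W'$.

1. Call DESCEND$(X,W')$.
2. Take $e\in W''\cap Z(v)$ and call DESCEND$(X\cup\{e\},W\setminus\{e\})$.
3. Follow one arc inside $\mathcal V(X)$.
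4. Call DESCEND$(X,W''\setminus\{e\})$.

THEOREM 3: *The call* DESCEND$(\emptyset,S_0)$ *reaches a lowest state of $\mathcal V$ after fewer than $(8m)^{\frac12\log_2 8m}$ cycles. It evaluates $\varphi$ only $O(m^2)$ times between consecutive cycles.*

PROOF: If the procedure has not stopped after step 1, some element of $W''$ lies in $Z(v)$, so step 2 is possible. If it has not stopped after step 2, the current value is $q(e)$. After step 3 the value is therefore below $q(e')$ for every $e'\in W'\cup\{e\}$. None of these elements can again lie in the zero set of a state on the path. So when step 4 ends, the stopping condition of the original call holds. For $W=S_0$, only a lowest state can satisfy that condition.

Let $L(w)$ be the largest number of cycles in a call with $|W|\le w$. Then

$$L(0)=0,\qquad L(w)\le L(w-1)+2L(\lfloor w/2\rfloor)+1 .$$

Put $u=2L+1$. Then $u(w)\le u(w-1)+2u(\lfloor w/2\rfloor)$, and so $u(w)\le3w\,u(\lfloor w/2\rfloor)$ for $w\ge1$. Consequently

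$$\log_2u(m)\le\sum_{0\le j\le\log_2m}(\log_2m+2-j)\le\tfrac12(\log_28m)^2 .$$

The recursion has depth at most $m+1$, and a call that does not stop at once performs a cycle before it stops. Thus $O(m)$ calls are opened or closed between consecutive cycles, and each needs $O(m)$ values of $\varphi$. ∎

**Holding Many Variables at Once.** In what follows a *family* is a nonempty collection of sets that is closed under taking subsets. Consider a *pair* $(v,X)$ with $v\in\mathcal V(X)$. Let $B_t(v,X)$ be the set of states reachable from $v$ by at most $t$ arcs inside $\mathcal V(X)$, and let

$$\mathcal F_t(v,X)=\{Y:\ Y\subseteq Z(u)\setminus X\text{ for some }u\in B_t(v,X)\}.$$

The pair is *$t$-short* if $B_t(v,X)$ contains a lowest state of $\mathcal V(X)$.

Let $H(N)$ be the least $t$ with this property: for every pair that is not $t$-short, the members of $\mathcal F_t(v,X)$ together contain more than $N$ elements. Such a $t$ exists by (D1), and $H(0)=0$ by (D2). Zero sets lie in $S_0$, so every pair is $H(m)$-short. Our aim is to bound $H(m)$.

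A *game of $T$ rounds* in a family $\mathcal F$ has the following form. After sets $Y_1,\dots,Y_j$ have been chosen, with $0\le j<T$, a family $\mathcal I$ is offered. It is determined by the sequence $Y_1,\dots,Y_j$, and its members are disjoint from $Y_1\cup\dots\cup Y_j$. Any member of $\mathcal I$ may be chosen as $Y_{j+1}$. The union of the chosen sets must always belong to $\mathcal F$.

Fix a finite set $W$ and a real function $\Psi$ of families of subsets of $W$, nondecreasing under inclusion. Let $P(t,\psi)$ denote the following statement:

> Every pair that is not $t$-short, and for which $\mathcal F_t(v,X)$ consists of subsets of $W$, has $\Psi(\mathcal F_t(v,X))>\psi$.

THEOREM 4: *Assume $P(t,\psi)$. Let $T$ be a positive integer and $t'=T(2t+1)$. Suppose that $(v,X)$ is not $t'$-short and that $\mathcal F=\mathcal F_{t'}(v,X)$ consists of subsets of $W$. Then there is a game of $T$ rounds in $\mathcal F$ in which every offer has the form $\mathcal L\cap\mathcal R$, where $\mathcal L,\mathcal R\subseteq\mathcal F$ are families with $\Psi(\mathcal L)>\psi$ and $\Psi(\mathcal R)>\psi$.*

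PROOF: Write $B_\ell$ for $B_\ell(v,X)$. After $j$ rounds put $X_j=X\cup Y_1\cup\dots\cup Y_j$. We maintain a state $v_j\in B_{jt}\cap\mathcal V(X_j)$, together with the assertion

$$\text{no lowest state of }\mathcal V(X_j)\text{ lies in }B_{t'-j(t+1)}. \tag{6}$$

For $j=0$ take $v_0=v$; then (6) is the hypothesis. The existence of $v_j$ shows that $Y_1\cup\dots\cup Y_j\in\mathcal F$.

Let $j<T$. Since $jt+t\le t'-j(t+1)$, assertion (6) shows that $(v_j,X_j)$ is not $t$-short. Put $\mathcal L=\mathcal F_t(v_j,X_j)$. Then $\mathcal L\subseteq\mathcal F$, and $P(t,\psi)$ gives $\Psi(\mathcal L)>\psi$.

For each value $z$ that $Q$ takes on $B_{t'}\cap\mathcal V(X_j)$, put

$$\mathcal R_z=\{Y:\ Y\subseteq Z(u)\setminus X_j\text{ for some }u\in B_{t'}\cap\mathcal V(X_j)\text{ with }Q(u)\le z\}.$$

These families lie in $\mathcal F$, and $\mathcal R_{Q(v_j)}\supseteq\mathcal L$. Hence there is a least $z$ with $\Psi(\mathcal R_z)>\psi$. Put $\mathcal R=\mathcal R_z$ and offer $\mathcal L\cap\mathcal R$. When $Y_{j+1}$ has been chosen, let $v_{j+1}$ be the first state of $B_t(v_j,X_j)$, in a fixed ordering, whose zero set contains $Y_{j+1}$.

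It remains to prove (6) for $j+1$. Suppose a lowest state $w$ of $\mathcal V(X_{j+1})$ lies in $B_{t'-(j+1)(t+1)}$. Since $Y_{j+1}\in\mathcal R$, we have $Q(w)\le z$. By (6), $w$ is not lowest in $\mathcal V(X_j)$. So it has an arc to some $w'\in\mathcal V(X_j)$, and $Q(w')<z$.

Now $B_t(w',X_j)\subseteq B_{t'-j(t+1)}$, so by (6) the pair $(w',X_j)$ is not $t$-short. Also $\mathcal F_t(w',X_j)\subseteq\mathcal R_{Q(w')}$. Thus $P(t,\psi)$ gives $\Psi(\mathcal R_{Q(w')})>\psi$, contrary to the choice of $z$. ∎

**Measuring a Family by Samples.** If $\Psi$ merely counts elements, each round of the game gains one variable, and one recovers a bound of Kalai–Kleitman type. We shall use a $\Psi$ that also rewards a family for covering random samples of $W$, with more weight for larger samples. The game will then need far fewer rounds.

Let $|W|=N\ge1$, and put

$$h=\Big\lceil\sqrt{\log_22d}\,\Big\rceil,\qquad \varepsilon=2^{-6h-8},\qquad K=\varepsilon^{-4},\qquad M=\varepsilon^{-14},\qquad T=\varepsilon^{-16}.$$

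For $0\le i\le h$ let $\mu_i=\min(N,K^i)$ and $p_i=\mu_i/N$. Let $R_i$ be a random subset of $W$ that contains each element independently with probability $p_i$. For a family $\mathcal K$ of subsets of $W$, define

$$\operatorname{cov}_q(\mathcal K,R)=\max_{Y_1,\dots,Y_q\in\mathcal K}|R\cap(Y_1\cup\dots\cup Y_q)|,\qquad \gamma_i(\mathcal K,q)=\frac{\mathbb E\operatorname{cov}_q(\mathcal K,R_i)}{\mu_i},$$

$$\Psi(\mathcal K)=\sum_{i=0}^h\sum_{j=0}^\infty32^i\left(\tfrac34\right)^j\gamma_i(\mathcal K,2^jK). \tag{7}$$

This function is nondecreasing under inclusion. Since $0\le\gamma_i\le1$ and $\sum_{i\le h}32^i\le2^{5h+1}$, we have

$$\Psi(\mathcal K)\le2^{5h+3}. \tag{8}$$

Suppose the members of $\mathcal K$ together contain $a$ elements. Since $\mu_0=1$,

$$\Psi(\mathcal K)\ge\gamma_0(\mathcal K,K)\ge1-(1-1/N)^a\ge a/(2N). \tag{9}$$

Given a family $\mathcal F$, put $\zeta_i=\gamma_{i+1}(\mathcal F,K)$ for $i<h$, and $\zeta_h=0$. Call a family $\mathcal I$ *rich at level $i$*, relative to $\mathcal F$, if

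$$\gamma_i(\mathcal I,M)\ge\zeta_i+3\varepsilon .$$

THEOREM 5: *Let $\psi\ge2^{-h-1}$. Suppose $\mathcal L,\mathcal R\subseteq\mathcal F$ are families with $\Psi(\mathcal L)>\psi$, $\Psi(\mathcal R)>\psi$ and $\Psi(\mathcal F)\le\frac98\psi$. Then $\mathcal I=\mathcal L\cap\mathcal R$ is rich at some level.*

PROOF: Take a union of $q$ members of $\mathcal L$ and a union of $q$ members of $\mathcal R$. The union of these two sets is a union of $2q$ members of $\mathcal F$. Their intersection is a union of $q^2$ members of $\mathcal I$. Hence, for every $R$,

$$\operatorname{cov}_q(\mathcal L,R)+\operatorname{cov}_q(\mathcal R,R)\le\operatorname{cov}_{2q}(\mathcal F,R)+\operatorname{cov}_{q^2}(\mathcal I,R).$$

Put $q=2^jK$ and $R=R_i$, take expectations, divide by $\mu_i$, and sum with the weights of (7). The terms involving $\mathcal F$ total at most $\frac43\Psi(\mathcal F)\le\frac32\psi$. Therefore

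$$\sum_{i,j}32^i\left(\tfrac34\right)^j\gamma_i(\mathcal I,4^jK^2)>\psi/2 .$$

Let $J=18h+24$. Then $4^JK^2=M$ and $(\frac34)^J\le\varepsilon$. Bound the factors $\gamma_i$ with $j\le J$ by $\gamma_i(\mathcal I,M)$, and the others by 1. This gives

$$\sum_i32^i\big(\gamma_i(\mathcal I,M)+\varepsilon\big)>\psi/8 .$$

On the other hand, $\sum_i32^i\zeta_i\le\Psi(\mathcal F)/32<\psi/16$. Subtracting,

$$\sum_i32^i\big(\gamma_i(\mathcal I,M)-\zeta_i+\varepsilon\big)>\psi/16\ge2^{-h-5}.$$

The weights total at most $2^{5h+1}$, so one of the brackets exceeds $2^{-6h-6}=4\varepsilon$. ∎

We need a standard tail bound. Let $G\subseteq W$ contain each element independently with probability $p$, and put $\mu=pN$. Let $F(G)$ change by at most 1 when one element is added to $G$. Then

$$\Pr\{F>\mathbb EF+\varepsilon\mu\}\le e^{-\varepsilon^2\mu/4},\qquad \Pr\{F<\mathbb EF-\varepsilon\mu\}\le e^{-\varepsilon^2\mu/4}. \tag{10}$$

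To see this, reveal the elements one at a time. Each martingale increment is $\delta(\xi-p)$, where $\xi$ is the indicator revealed and $\delta\in[-1,1]$ depends only on the earlier indicators. For $|u|\le1$, conditionally on those indicators,

$$\mathbb E\,e^{u\delta(\xi-p)}\le\exp\big(p(e^{u\delta}-1-u\delta)\big)\le e^{pu^2}.$$

Markov's inequality with $u=\pm\varepsilon/2$ gives (10).

THEOREM 6: *Let $\mathcal F$ be a family of subsets of $W$, each with at most $d$ elements. There is no game of $T$ rounds in $\mathcal F$ in which every offer is rich at some level.*

PROOF: Suppose there is such a game. We describe a random way of playing it, and show that with positive probability the play cannot last $T$ rounds. All ties are broken by fixed orderings.

*The play.* Draw independent sets $G_0,\dots,G_{h-1}$, where $G_i$ has the distribution of $R_{i+1}$. Let $D_i$ be a largest subset of $G_i$ that is covered by $K$ members of $\mathcal F$. Thus $|D_i|=\operatorname{cov}_K(\mathcal F,G_i)$ and $\mathbb E|D_i|=\zeta_i\mu_{i+1}$. We claim that

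$$Y\in\mathcal F,\quad Y\subseteq G_i\setminus D_i\quad\Longrightarrow\quad|Y|\le|D_i|/K. \tag{11}$$

Indeed, one of the $K$ members is the sole cover of at most $|D_i|/K$ elements of $D_i$. Replacing that member by a set $Y$ violating (11) would give a larger cover.

The *level* of a round is the least $i$ at which its offer $\mathcal I$ is rich. It depends on the offer alone. At level $h$, choose a largest member of $\mathcal I$. At level $i<h$, choose a largest member of $\mathcal I$ contained in $G_i\setminus D_i$.

*Rounds of level $h$.* The chosen set has at least $\gamma_h(\mathcal I,M)\mu_h/M\ge\varepsilon\mu_h/M$ elements. The chosen sets are disjoint, and their union belongs to $\mathcal F$. Since $K^h\ge2^{h^2}\ge d$, this union has at most $\min(d,N)\le\mu_h$ elements. So there are at most $M/\varepsilon$ rounds of level $h$.

*Rounds of level $i<h$.* Write $\mu=\mu_{i+1}$ and $\theta=\mu_i/\mu\ge1/K$. For $G\subseteq W$ let $R$ retain each element of $G$ independently with probability $\theta$, and put

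$$g_{\mathcal I}(G)=\theta^{-1}\,\mathbb E\operatorname{cov}_M(\mathcal I,R).$$

Adding one element to $G$ changes $g_{\mathcal I}$ by at most 1. For a fixed family $\mathcal I$ we have $\mathbb E\,g_{\mathcal I}(G_i)=\gamma_i(\mathcal I,M)\,\mu$. Consider the two conditions

(a) $|D_i|\le(\zeta_i+\varepsilon)\mu$;

(b) in every round of level $i$, the offer satisfies $g_{\mathcal I}(G_i)\ge(\gamma_i(\mathcal I,M)-\varepsilon)\mu$.

If (a) holds, then (11) shows that the sets chosen at level $i$ have at most $2\mu/K$ elements in all.

Let $Y$ be the set chosen in a round of level $i$. Every $R\subseteq G_i$ satisfies $\operatorname{cov}_M(\mathcal I,R)\le|R\cap D_i|+M|Y|$. If (a) holds, and the inequality in (b) holds in this round, then averaging over $R$ gives

$$|Y|\ge\frac{\theta\,\big(g_{\mathcal I}(G_i)-|D_i|\big)}{M}\ge\frac{\varepsilon\mu}{KM}. \tag{12}$$

So (a) and (b) allow at most $2M/\varepsilon$ rounds of level $i$. If they hold for every $i<h$, the total number of rounds is at most $2(h+1)\varepsilon^{-15}<T$. This is the desired contradiction.

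*The conditions hold with positive probability.* Fix $i<h$. If $p_{i+1}=1$, then $G_i=W$ and both conditions hold surely. Otherwise $\mu\ge K$. By (10), condition (a) fails with probability at most $e^{-\varepsilon^2\mu/4}$.

Suppose (a) holds and (b) fails, and consider the first round in which (b) fails. The sets $Y^1,\dots,Y^q$ chosen earlier at level $i$ are disjoint subsets of $G_i$. They are nonempty by (12), their total size is at most $2\mu/K$, and $q<T$.

Condition on all $G_{i'}$ with $i'\ne i$. The sequence $Y^1,\dots,Y^q$ then determines the offer of the failing round: one replays the game, uses these sets in order at the rounds of level $i$, and stops at the next such round. The choices at the other levels do not consult $G_i$.

Now fix any sequence for which this replay is legal and reaches such a round. Let $Y$ be its union and $\mathcal I$ the resulting offer. No member of $\mathcal I$ meets $Y$, so $g_{\mathcal I}(G_i)$ is independent of the event $Y\subseteq G_i$. By (10), the probability that $Y\subseteq G_i$ and that $\mathcal I$ violates the inequality in (b) is at most $p_{i+1}^{|Y|}e^{-\varepsilon^2\mu/4}$.

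There are at most $\binom NjT^j$ sequences with $|Y|=j$, and

$$\sum_{j\le2\mu/K}\binom Nj(Tp_{i+1})^j\le\sum_{j\le2\mu/K}(KT)^j\frac{(\mu/K)^j}{j!}\le\exp\Big(\frac{\mu}{K}\big(2\ln(KT)+1\big)\Big)\le e^{\varepsilon^2\mu/8}.$$

The last step uses $8\,(40\ln(1/\varepsilon)+1)\le\varepsilon^{-2}$, which holds because $\varepsilon\le2^{-14}$.

Thus (a) or (b) fails for this $i$ with probability at most $2e^{-\varepsilon^2K/8}=2e^{-1/(8\varepsilon^2)}<1/h$. With positive probability both hold for every $i<h$. ∎

THEOREM 7: *There is an absolute constant $\alpha$ such that*

$$H(m)+1\le(2m)^{\alpha\sqrt{\log_22d}} .$$

PROOF: Fix $N\ge1$ and any set $W$ with $N$ elements. It may contain dummy elements that lie in no zero set. Use the function $\Psi$ of (7), and put

$$t_0=H(\lfloor N/2^h\rfloor),\qquad t_{\ell+1}=T(2t_\ell+1),\qquad\psi_\ell=\left(\tfrac98\right)^\ell2^{-h-1}.$$

We claim that $P(t_\ell,\psi_\ell)$ holds for every $\ell$. For $\ell=0$ this follows from (9) and the definition of $H$.

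Suppose the claim holds for $\ell$, and some pair violates it for $\ell+1$. Its family $\mathcal F=\mathcal F_{t_{\ell+1}}(v,X)$ then has $\Psi(\mathcal F)\le\frac98\psi_\ell$. Theorem 4 gives a game of $T$ rounds in $\mathcal F$, and Theorem 5 shows that all its offers are rich. By (D3), this contradicts Theorem 6. The claim follows.

Take $\ell=36h+24$. Since $(\frac98)^6>2$, we have $\psi_\ell>2^{5h+3}$. By (8), every pair for which $\mathcal F_{t_\ell}(v,X)$ consists of subsets of $W$ is therefore $t_\ell$-short. As $W$ was arbitrary, $H(N)\le t_\ell$.

Each step multiplies $t_\ell+1$ by at most $2T\le2^{225h}$, and there are at most $60h$ steps. Hence

$$H(N)+1\le2^{13500\,h^2}\big(H(\lfloor N/2^h\rfloor)+1\big).$$

Starting from $N=m$, at most $1+(\log_2m)/h$ applications of this inequality lead to $H(0)=0$. Thus

$$\log_2\big(H(m)+1\big)\le13500\,h\,(h+\log_2m).$$

Finally $h\le2\sqrt{\log_22d}\le2\log_22m$, so $\alpha=81000$ suffices. No attempt has been made to reduce this constant. ∎

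## THE QUADRATIC ALGORITHM:

STEP 1. Begin at any feasible basis $S=S_0$. Determine the sets $U_1,\dots,U_k$ by (5), and put $i=1$.

STEP 2. If $Q(S)=\varphi(U_i)$, stop when $i=k$; otherwise increase $i$ by one and repeat this step. If $Q(S)>\varphi(U_i)$, select $s\in U_i$ with $y_s<0$. In the first cycle of a stage any such $s$ may be taken. For the rest of the stage use one of the following rules.

- *Rule A.* Follow a shortest path in $\mathcal V_i$ to a lowest state.
- *Rule B.* Follow DESCEND$(\emptyset,S_0)$.

STEP 3. Perform Dantzig's cycle with $x_s$ entering, and return to Step 2.

THEOREM 8: *Suppose problem (1) has a finite minimum and is nondegenerate in the sense stated after (2). Let $S_0$ be any nonoptimal feasible basis, $k=|S^*\setminus S_0|$ and $d=\min(m,k)$. The algorithm keeps $x$ feasible, never increases $Q$, and ends at the optimum. Moreover:*

*(a) With Rule A it makes at most $2k\,(2m)^{\alpha\sqrt{\log_22d}}$ pivots. For rational data, the total time is $2^m$ times a polynomial in the input length.*

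*(b) With Rule B it makes at most $2k\,(8m)^{\frac12\log_28m}$ pivots. For rational data, the time per pivot is polynomial.*

*(c) The variables can be rescaled by positive factors so that Dantzig's own rule, unchanged, makes at most $2^{m+1}k$ pivots from $S_0$.*

*(d) Every selection rule makes at least $k$ pivots from $S_0$.*

PROOF: Feasibility and monotonicity follow from Theorem 1. The algorithm ends at the value $\varphi(U_k)$, which is the minimum because $S^*\subseteq U_k$.

Each cycle adds exactly one index to $S$, which proves (d). The initial set has $m$ elements and the final set has at least $m$. Hence the total number of removals is at most the number of cycles. By Theorem 1(b), the number of pivots is at most twice the number of cycles.

Under Rule A a stage has at most $1+H(m)$ cycles, and Theorem 7 gives the bound in (a). Under Rule B a stage has at most $1+L(m)\le u(m)$ cycles, in the notation of the proof of Theorem 3. This gives the bound in (b).

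By Kozlov, Tarasov and Khachiyan (1979), a convex quadratic program with rational data can be solved exactly in polynomial time. Step 1 requires $O(k^2)$ such solutions. Rule B requires $O(m^2)$ more per cycle. Rule A is a breadth-first search in a graph with at most $2^m$ states and at most $m$ arcs leaving each, and every arc is found by performing one cycle. This proves the statements about time.

For (c), substitute $x_j=\sigma_jx_j'$ with $\sigma_j>0$. This multiplies $y_j$ by $\sigma_j$, and does not change the outcome of a cycle with a given entering index. Put $\sigma_j=1$ for $j\in S_0$, put $\sigma_{e_i}=\eta^i$, and put $\sigma_j=\eta^{k+1}$ for $j\notin U_k$.

There are finitely many standard sets. So for sufficiently small $\eta>0$, and for every $i$, the most negative $\sigma_jy_j$ has $j\in U_i$ whenever $U_i$ contains an index with $y_j<0$. Dantzig's rule then passes through the stages $1,\dots,k$ in order. By Theorem 2, each has at most $2^m$ cycles. ∎

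## CONCLUSION:

Theorem 8 replaces finiteness by a bound that does not depend on the numerical data. The least number of pivots from a given vertex lies between $k$ and $2k(2m)^{\alpha\sqrt{\log_22d}}$, where $k\le\min(n-m,\ m+\operatorname{rank}C)$. In particular, the exponential lower bound for all rules that is known for concave quadratics has no counterpart for Dantzig's algorithm on nondegenerate convex programs.

When $C=0$, a cycle follows one edge of the feasible polyhedron. Part (a) then bounds the length of a monotone edge path, with the square root of the logarithm that appears in the Kalai–Kleitman exponent. Replacing the factor that depends on $m$ by a polynomial would prove the polynomial monotone Hirsch conjecture for such programs. We also leave open whether the bound of part (a) can be attained with polynomial time per pivot.
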